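# On the Necessity of Metric Regularity for Smooth, Integral and Pointwise Convex Constraints in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many continuous convex inequalities on a Banach space. Each constraint that vanishes on the whole admissible set is assumed to be either the sum of a differentiable function and an integral functional, or the residual of a pointwise constraint. The integral and pointwise terms may be nonsmooth. They act on an atomless $L^p$ space, $1\le p<\infty$, through one operator whose range has finite codimension. We prove that such a system has Lagrange multipliers for all continuous convex objectives if and only if it is metrically regular on bounded sets. The error bound constant then grows at most quadratically with the radius, and this order is attained. We also answer a question of Tiba and Zălinescu: for general convex functions, metric regularity at every admissible point implies metric regularity on bounded sets only in finite dimensional Banach spaces.

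*Keywords:* Constraint qualification, Lagrange multiplier, metric regularity, error bound, decomposable set

*2020 Mathematics Subject Classification:* 49K27, 90C25

## 1. Introduction

Let $X$ be a real Banach space and let $g,h_1,\dots,h_m:X\to\mathbb R$ be continuous and convex. We study the problem

$$\text{minimize}\quad g(x)\quad\text{s.t.}\quad h_i(x)\le0,\ i\in I:=\{1,\dots,m\}.\tag{P}$$

Put $h:=\max_i h_i$ and $h_+:=\max\{h,0\}$, and assume that the admissible set $C:=\{x\mid h(x)\le0\}$ is nonempty. Lagrange multipliers at a solution $\bar x$ are numbers $\lambda_i\ge0$ such that $\lambda_ih_i(\bar x)=0$ and $\bar x$ minimizes $g+\sum_i\lambda_ih_i$ on $X$. We ask what the following property forces on the constraints:

$$\text{multipliers exist for every continuous convex } g \text{ and every solution of (P).}\tag{LM}$$

Three qualification conditions are involved. The basic constraint qualification at $x\in C$ describes the normal cone:

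$$N(C,x)=\Big\{\sum\nolimits_{i}\lambda_ix_i^*\ \Big|\ \lambda_i\ge0,\ \lambda_ih_i(x)=0,\ x_i^*\in\partial h_i(x)\Big\}.\tag{BCQ}$$

With $U_X$ the closed unit ball and $d_C$ the distance to $C$, metric regularity at $x\in C$ means

$$\exists\,\kappa,\delta>0,\ \forall\,y\in x+\delta U_X:\ d_C(y)\le\kappa h_+(y),\tag{MR}$$

and metric regularity on bounded sets means

$$\forall\,r>0,\ \exists\,\kappa_r>0,\ \forall\,y\in rU_X:\ d_C(y)\le\kappa_rh_+(y).\tag{MRB}$$

By Tiba and Zălinescu [18, Props. 2.4, 2.5, 2.8, Cor. 2.7], in every normed space

$$\text{Slater's condition}\Rightarrow\text{(MRB)}\Rightarrow\text{(MR) on }C\Rightarrow\text{(BCQ) on }C\Leftrightarrow\text{(LM)},\tag{1}$$

and linear objectives suffice in (LM). Their converse [18, Props. 3.1, 3.2] gives (LM) $\Rightarrow$ (MRB) when $\dim X<\infty$ and the directional derivative of $h$ has a continuity property which holds for differentiable $h$. Li [12] had treated finitely many differentiable $h_i$ on $\mathbb R^n$. Whether (MR) on $C$ implies (MRB) in reflexive spaces is left open in [18, Remark 3.3].

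Later work goes in two directions. For differentiable $h_i$, Hu [11] showed that (MR) at a boundary point is equivalent to (BCQ) at all nearby boundary points. Ngai and Théra [15] related error bounds for such systems in Banach spaces to Abadie's condition, with global results for quadratic data. See [1, 5] for differentiable inclusions. For nonsmooth data, Zheng and Ng [20] characterized (MR) by a strong form of (BCQ), which requires a uniform bound on the multipliers; related criteria are in [4, 17]. This bound cannot be dropped in general, even in finite dimensions [2]. For box constraints and finitely many linear constraints in $L^p$, Wachsmuth [19] related the existence of multipliers to that of a pointwise Slater point.

Our aim is to deduce (MRB) from (LM), with no bound on the multipliers, for a class of systems that may be both infinite dimensional and nonsmooth. A typical system on an atomless $L^p$ space, $1\le p<\infty$, is

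$$f_i(u)+\int_\Omega\theta_i(\omega,u(\omega))\,d\mu\le0\quad(i<m),\qquad \big\|\theta_m(\cdot,u(\cdot))_+\big\|_{L^s}\le0.$$

Here all terms are continuous and convex, the $f_i$ are Gâteaux differentiable, and the integrands need no smoothness. Theorem 3.1 shows that for such systems (LM) is equivalent to (MRB), and even to

$$\exists\,\kappa>0,\ \forall\,y\in X:\ d_C(y)\le\kappa(1+\|y\|)^2\,h_+(y).\tag{2}$$

The theorem includes differentiable systems on arbitrary Banach spaces. For these it removes the finite dimensionality from [12, 18], and makes the local conclusion of [11] uniform on bounded sets. It does not cover extended-valued constraints, nor every nonsmooth function satisfying the hypothesis of [18, Prop. 3.1].

Section 2 derives error bounds from information on normal cones. Section 3 proves the theorem, tests its hypotheses, and answers the question of [18].

## 2. Normal cones and error bounds

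We write $[f\le0]$ for $\{x\mid f(x)\le0\}$, and we use the terms (MR) and (MRB) for any convex function $f$ and this set. The first statement is a known form of the Bishop–Phelps theorem (compare [14, 20]).

**Proposition 2.1.** *Let $S$ be a nonempty closed convex subset of a Banach space and let $y\notin S$. There exist $x\in S$ and $x^*\in N(S,x)$ with*

$$\|x^*\|\le1,\qquad\|y-x\|\le2d_S(y),\qquad\langle y-x,x^*\rangle\ge\tfrac12d_S(y).$$

*Proof.* Ekeland's principle gives $x\in S$ with $\|y-x\|\le2d_S(y)$ that minimizes $\|y-\cdot\|+\frac13\|\cdot-x\|$ on $S$. By the sum rule there are $w^*\in N(S,x)$ and a unit functional $e^*$ with $\langle y-x,e^*\rangle=\|y-x\|$ and $\|w^*-e^*\|\le\frac13$. Take $x^*:=\frac34w^*$. □

The Baire argument of the open mapping theorem gives one error bound with no structural assumption on the constraints.

**Proposition 2.2.** *Assume that (BCQ) holds at some $\hat x\in C$, and let $A$ be the closed affine hull of $C$. Then $d_A\le b\,h_+$ on $X$ for some $b>0$.*

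*Proof.* The Banach space $Z:=(A-\hat x)^\perp$ is contained in $N(C,\hat x)$. The set

$$Q:=\{x^*\in Z\mid\langle y-\hat x,x^*\rangle\le h_+(y)\ \ \forall y\in X\}$$

is closed and convex, and by (BCQ) it is absorbing in $Z$. By Baire's theorem it contains $b^{-1}U_Z$ for some $b>0$. Hence $d_A(y)=\max_{x^*\in U_Z}\langle y-\hat x,x^*\rangle\le b\,h_+(y)$. □

We also need a variant of Robinson's estimate [16].

**Proposition 2.3.** *Let $D\subset X$ be convex, $\Lambda:X\to\mathbb R^l$ continuous and affine, and $\psi:X\to\mathbb R$ continuous and convex. Assume that $0\in\operatorname{ri}\Lambda(D)$, and that some $\hat x\in D$ satisfies $\Lambda\hat x=0$ and $\psi(\hat x)<0$. Put $W:=\operatorname{span}\Lambda(D)$. Then there are $z_1,\dots,z_n\in D$ such that*

$$\psi(z_k)<0\ \ \forall k,\qquad0\in\operatorname{int}_W\operatorname{conv}\{\Lambda z_1,\dots,\Lambda z_n\}.\tag{3}$$

*Moreover, for $C':=\{x\in D\mid\Lambda x=0,\ \psi(x)\le0\}$ there is $\kappa>0$ with*

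$$d_{C'}(y)\le\kappa(1+\|y\|)\big(d_D(y)+|\Lambda y|+\psi_+(y)\big)\quad\forall y\in X.$$

*Proof.* Choose points of $D$ with the second property in (3). Moving them towards $\hat x$ by a common homothety gives the first property as well. Let $P:=\operatorname{conv}\{z_1,\dots,z_n\}$. There is $r>0$ such that $rU_W\subset\Lambda(P)$ and $\psi\le-r$ on $P+rU_X$. Put $c:=(1+L)/r$, where $L$ is the Lipschitz constant of $\Lambda$.

Fix $y$ and $\varepsilon>d_D(y)+|\Lambda y|+\psi_+(y)$. Take $y'\in D$ with $\|y'-y\|<\varepsilon$. Then $\Lambda y'\in W$ and $|\Lambda y'|\le rc\varepsilon$, so $\Lambda z=-\Lambda y'/(c\varepsilon)$ for some $z\in P$. Define $t\in(0,1)$ by $t/(1-t)=c\varepsilon$ and set

$$x:=(1-t)y'+tz=(1-t)y+t\Big(z+\frac{y'-y}{c\varepsilon}\Big).$$

The first expression gives $x\in D$ and $\Lambda x=0$. The second gives $\psi(x)\le(1-t)\varepsilon-tr\le0$. Thus $x\in C'$, and $\|y-x\|\le\varepsilon+c\varepsilon(\|y\|+\max_k\|z_k\|)$. Now let $\varepsilon$ decrease to its lower bound. □

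From now on $Y:=L^p(\Omega,\mu;E)$, where $1\le p<\infty$, the measure $\mu$ is $\sigma$-finite and atomless, and $E$ is a Banach space, possibly $\{0\}$. All subsets of $\Omega$ considered are measurable. For $u\in Y$ the measure $B\mapsto\|\chi_Bu\|^p$ is finite and atomless, so any set can be divided into $N$ parts on which $u$ has equal norms.

For $u,v\in Y$ and $u^*\in Y^*$ we write

$$u\oplus_Bv:=\chi_Bu+\chi_{\Omega\setminus B}v,\qquad\langle v,\chi_Bu^*\rangle:=\langle\chi_Bv,u^*\rangle.$$

A set $S\subset Y$ is *decomposable* [10] if $u\oplus_Bv\in S$ for all $u,v\in S$ and all $B$. For a convex decomposable $S$,

$$u,u'\in S,\quad u=u'\text{ on }B,\quad u^*\in N(S,u)\ \Longrightarrow\ \chi_Bu^*\in N(S,u'),\tag{4}$$

because $\langle v-u',\chi_Bu^*\rangle=\langle(v\oplus_Bu)-u,u^*\rangle\le0$ for $v\in S$.

Let $\varphi:Y\to\mathbb R$ be continuous and convex. We call it

- *additive* if $\varphi(u\oplus_Bv)+\varphi(v\oplus_Bu)=\varphi(u)+\varphi(v)$ for all $u,v,B$ (compare [9]);
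- *solid* if $\varphi\ge0$, and $\varphi(u\oplus_Bv)\le\varphi(u)$ for all $u,B$ and all $v$ with $\varphi(v)=0$.

Continuous affine functions and continuous convex integral functionals are additive. The following functions are solid: nonnegative additive functions, distances to nonempty closed convex decomposable sets, and finite sums of solid functions. The zero set of a solid function is decomposable.

The residual $\|\theta(\cdot,u(\cdot))_+\|_{L^s}$, $1\le s\le\infty$, of a convex pointwise constraint is also solid whenever it is finite and continuous. If that constraint has a multiplier function $\eta\in L^{s'}_+$, where $s'$ is the conjugate exponent, then $\|\eta\|$ is a multiplier for the residual by Hölder's inequality. Our necessity result therefore applies to multiplier functions too.

When the admissible set is decomposable, the question of [18] has a positive answer, and a single point suffices. Giner [8] used atomlessness in a similar way to pass from local to global minimality.

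**Proposition 2.4.** *Let $f:Y\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous, with $S:=[f\le0]$ decomposable. If $f$ satisfies (MR) at one point $\hat u\in S$, then for some $\kappa'>0$*

$$d_S(v)\le\kappa'(1+\|v\|)f_+(v)\quad\forall v\in Y.$$

*Proof.* Let $\kappa,\delta$ be the constants in (MR). If $u\in S$, $\|u-\hat u\|<\delta$ and $u^*\in N(S,u)$, then

$$\langle v-u,u^*\rangle\le\kappa\|u^*\|f_+(v)\quad\forall v\in Y.\tag{5}$$

Indeed, for small $t>0$ we have $t\langle v-u,u^*\rangle\le\|u^*\|\,d_S(u+t(v-u))\le\kappa\|u^*\|\,tf_+(v)$.

Now let $v\notin S$, and take $u,u^*$ from Proposition 2.1. Then $\|u-\hat u\|\le3\|v-\hat u\|$. Let $N$ be the least integer greater than $(\|u-\hat u\|/\delta)^p$, so that $N^{1/p}\le1+3\|v-\hat u\|/\delta$. Divide $\Omega$ into sets $B_1,\dots,B_N$ on which $u-\hat u$ has equal norms. The points $u_k:=u\oplus_{B_k}\hat u\in S$ satisfy $\|u_k-\hat u\|<\delta$. By (4) and (5),

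$$\tfrac12d_S(v)\le\sum_k\langle v-u_k,\chi_{B_k}u^*\rangle\le\kappa f_+(v)\sum_k\|\chi_{B_k}u^*\|\le\kappa N^{1/p}f_+(v).$$

The last inequality holds because $\|\sum_k\chi_{B_k}w_k\|\le N^{1/p}$ for all $w_1,\dots,w_N\in U_Y$. □

The next proposition produces a uniform bound from the mere existence of multipliers. Its proof is a gliding hump argument, in which both the normal vectors and their base points are glued together.

**Proposition 2.5.** *Let $\rho$ be solid, $S:=[\rho\le0]$ and $\hat u\in S$. Fix $w_1,\dots,w_n\in Y$ and $\delta>0$. Assume that whenever*

$$\max_k\|\chi_Bw_k\|\le\delta,\qquad u\in S\cap(\hat u+\delta U_Y),\qquad u^*=\chi_Bu^*\in N(S,u),\tag{6}$$

*there is $\lambda\ge0$ with $\langle v-u,u^*\rangle\le\lambda\rho(v)$ for all $v\in Y$. Then $\rho$ satisfies (MR) at $\hat u$.*

*Proof.* Call $B$ *regular* if there are $\kappa,r>0$ such that $d_S(v)\le\kappa\rho(v)$ for all $v\in\hat u+rU_Y$ equal to $\hat u$ outside $B$. If $B$ is the disjoint union of $B^1,\dots,B^q$ and $v=\hat u$ outside $B$, then decomposability and solidity give

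$$d_S(v)\le\sum_jd_S(v\oplus_{B^j}\hat u),\qquad\rho(v\oplus_{B^j}\hat u)\le\rho(v).$$

So every finite partition of a nonregular set has a nonregular member.

Suppose that $\Omega$ is not regular. Then there is a nonregular $B_0$ with $\max_k\|\chi_{B_0}w_k\|\le\delta$. Given a nonregular $B_{j-1}$, choose $v$ equal to $\hat u$ outside $B_{j-1}$ with

$$\|v-\hat u\|\le2^{-j}\delta/3,\qquad d_S(v)>2\cdot4^j\rho(v).$$

Divide $B_{j-1}$ into finitely many sets on which $v-\hat u$ has norm less than $d_S(v)/2$, and let $B_j$ be a nonregular one. Put $G_j:=B_{j-1}\setminus B_j$ and $v_j:=v\oplus_{G_j}\hat u$. Since $\|v-v_j\|<d_S(v)/2$ and $\rho(v_j)\le\rho(v)$, we obtain

$$\|v_j-\hat u\|\le2^{-j}\delta/3,\qquad d_S(v_j)>4^j\rho(v_j).\tag{7}$$

The sets $G_j$, $j\ge1$, are disjoint subsets of $B_0$.

Apply Proposition 2.1 to $v_j$, obtaining $s_j\in S$ and $s_j^*\in N(S,s_j)$. Then $\|s_j-\hat u\|\le2^{-j}\delta$. The part of $v_j-s_j$ outside $G_j$ equals $(s_j\oplus_{G_j}\hat u)-s_j$, on which $s_j^*$ is nonpositive. Hence

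$$\langle\chi_{G_j}(v_j-s_j),s_j^*\rangle\ge\tfrac12d_S(v_j).$$

Define

$$u:=\hat u+\sum_j\chi_{G_j}(s_j-\hat u),\qquad u^*:=\sum_j2^{-j}\chi_{G_j}s_j^*.$$

Both series converge in norm. Since $S$ is closed and decomposable, $u\in S$, and (4) gives $u^*\in N(S,u)$. Thus (6) holds with $B=B_0$. Let $\lambda$ be given by the hypothesis. Testing with $v_j\oplus_{G_j}u$, and using solidity and (7), we get

$$2^{-j-1}d_S(v_j)\le\langle(v_j\oplus_{G_j}u)-u,u^*\rangle\le\lambda\rho(v_j)\le\lambda4^{-j}d_S(v_j).$$

As $d_S(v_j)>0$, this gives $\lambda\ge2^{j-1}$ for every $j$, which is impossible. □

## 3. Necessary conditions

### 3.1. Necessity of metric regularity on bounded sets

Let $I_0:=\{i\in I\mid h_i=0\text{ on }C\}$. Our structural hypothesis concerns only these indices.

**(H)** There is a continuous linear operator $T:X\to Y$, whose range has finite codimension, such that each $h_i$ with $i\in I_0$ has one of the following forms:

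- **(a)** $h_i=f_i+\varphi_i\circ T$, where $\varphi_i$ is additive and $f_i$ is continuous, convex and Gâteaux differentiable at the points of $C$;
- **(b)** $h_i=\varphi_i\circ T$, where $\varphi_i$ is solid.

For example, $T$ may be the projection of $Z\times Y$ onto $Y$, with $Z$ any Banach space. It may also be the identity plus a compact operator, as in pointwise bounds on the sum of a control and its state.

**Theorem 3.1.** *Let $X$ be a Banach space and let $h_1,\dots,h_m:X\to\mathbb R$ be continuous convex functions with $C\neq\emptyset$ that satisfy (H). The following are equivalent:*

1. *(LM) holds;*
2. *(BCQ) holds at every point of $C$;*
3. *(MR) holds at every point of $C$;*
4. *(MRB) holds;*
5. *the estimate (2) holds.*

*Proof.* Estimate (2) implies (MRB). In view of (1), it remains to derive (2) from (BCQ) on $C$.

We may assume that $T$ is onto. Otherwise let $F$ be a finite dimensional complement of its range. Pass to $X\times F$, replace $Tx$ by $Tx+\xi$ in (a) and (b), and add finitely many linear inequalities expressing $\xi=0$. The new system satisfies (H) and has the admissible set $C\times\{0\}$. It also satisfies (BCQ): subgradients of the old constraints extend to subgradients of the new ones by the Hahn–Banach theorem, and the added constraints generate $\{0\}\times F^*$. Estimate (2) for the new system at $(y,0)$ is (2) for the old one.

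So there is $\beta>0$ such that every $v\in Y$ equals $Tx$ for some $x$ with $\|x\|\le\beta\|v\|$. Put $\psi:=\max_{i\notin I_0}h_i$, or $\psi:=-1$ if $I_0=I$. Averaging finitely many points of $C$ gives $\hat x\in C$ with $\psi(\hat x)<0$. Let $\hat u:=T\hat x$.

*Step 1: an equivalent system.* Consider $i\in I_0$ of type (a). Since $\varphi_i\circ T=-f_i$ on $C$, the function $\varphi_i$ is affine on $T(C)$. Separating its graph over $T(C)$ from the interior of its epigraph gives a continuous affine function $\ell_i\le\varphi_i$ with equality on $T(C)$. The function $r_i:=\varphi_i-\ell_i$ is nonnegative and additive, hence solid.

The function $e_i:=f_i+\ell_i\circ T$ vanishes on $C$, and its gradient is constant there (an observation going back to [13]). Indeed, for $x,x'\in C$ we have $\langle x'-x,\nabla e_i(x)\rangle=0$, so $\nabla e_i(x)\in\partial e_i(x')=\{\nabla e_i(x')\}$. Denote this gradient by $a_i$. For $i$ of type (b) put $r_i:=\varphi_i$, $e_i:=0$ and $a_i:=0$.

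In both cases $h_i=e_i+r_i\circ T$. Define $\Lambda:X\to\mathbb R^{I_0}$ by $\Lambda_iy:=\langle y-\hat x,a_i\rangle$. Then $\Lambda$ vanishes on the closed affine hull $A$ of $C$, and $e_i\ge\Lambda_i$. Consequently

$$|\Lambda_iy|\le\|a_i\|d_A(y),\qquad r_i(Ty)\le h_i(y)+\|a_i\|d_A(y).\tag{8}$$

The set

$$M:=\hat u+\overline{\operatorname{span}}\{\chi_B(u-\hat u)\mid u\in T(C),\ B\subset\Omega\}$$

is a closed decomposable affine subspace containing $T(A)$. Hence $d_M(Ty)\le\|T\|d_A(y)$. Put

$$\rho:=d_M+\sum_{i\in I_0}r_i,\qquad S:=[\rho\le0],\qquad D:=T^{-1}(S).$$

Then $\rho$ is solid and $T(C)\subset S\subset M$. By (8) and Proposition 2.2 there is $c>0$ with

$$\rho(Ty)+|\Lambda y|+\psi_+(y)\le c\,h_+(y)\quad\forall y\in X.\tag{9}$$

For $x\in C$ and $i\in I_0$ we have $\partial h_i(x)=a_i+\partial(r_i\circ T)(x)$. Therefore (BCQ) provides, for each $x^*\in N(C,x)$, a vector $\alpha\in\mathbb R^{I_0}$ and numbers $\lambda,\nu\ge0$ such that

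$$\langle y-x,x^*\rangle\le\alpha\cdot\Lambda y+\lambda\rho(Ty)+\nu\psi(y)\quad\forall y\in X,\tag{10}$$

with $\nu=0$ if $\psi(x)<0$. It follows that

$$C=\{y\in D\mid\Lambda y=0,\ \psi(y)\le0\}.\tag{11}$$

Indeed, the inclusion $\subset$ is clear. If a point $y$ of the right-hand side were outside $C$, Proposition 2.1 would give $x\in C$ and $x^*\in N(C,x)$ with $\langle y-x,x^*\rangle>0$, contrary to (10).

*Step 2: an interiority property.* We claim that

$$\alpha\cdot\Lambda\ge0\text{ on }D\ \Longrightarrow\ \exists\,c_\alpha\ge0,\ \forall\,y\in X:\ |\alpha\cdot\Lambda y|\le c_\alpha d_M(Ty).\tag{12}$$

Let $\alpha\cdot\Lambda\ge0$ on $D$. Since $\hat x+\ker T\subset D$, the linear part of $\alpha\cdot\Lambda$ vanishes on $\ker T$. Thus $\alpha\cdot\Lambda y=\langle Ty-\hat u,w^*\rangle$ for some $w^*\in Y^*$. This functional is nonnegative on $S-\hat u$ and zero on $T(C)-\hat u$.

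Take $u\in T(C)$ and $B\subset\Omega$. Both $\chi_B(u-\hat u)$ and $\chi_{\Omega\setminus B}(u-\hat u)$ belong to $S-\hat u$, and $w^*$ vanishes at their sum. So it vanishes at each of them. Hence $w^*=0$ on $M-\hat u$, which proves (12).

In particular, if $\alpha\cdot\Lambda\ge0$ on $D$, then $\alpha\cdot\Lambda=0$ on $D$. By finite dimensional separation, $0\in\operatorname{ri}\Lambda(D)$. Proposition 2.3 therefore applies; let $W$ and $z_1,\dots,z_n$ be as in its statement.

*Step 3: multipliers for $\rho$ alone.* Choose $\delta>0$ so small that (3) remains true for any points $z_k'\in D$ with $\|z_k'-z_k\|\le2\beta\delta$. We verify the hypothesis of Proposition 2.5 with $w_k:=Tz_k-\hat u$.

Let $B,u,u^*$ satisfy (6). The point $u\oplus_BTz_k$ belongs to $S$, and its distance to $Tz_k$ is at most $\|u-\hat u\|+\|\chi_Bw_k\|\le2\delta$. So there are $z_k'\in D$ with

$$Tz_k'=u\oplus_BTz_k,\qquad\|z_k'-z_k\|\le2\beta\delta.$$

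By (3), some convex combination $x$ of the $z_k'$ satisfies $\Lambda x=0$ and $\psi(x)<0$. Then $x\in C$ by (11), and $Tx=u$ on $B$. By (4) we have $u^*\in N(S,Tx)$, and so $T^*u^*\in N(C,x)$. Now (10) gives

$$\langle Ty-u,u^*\rangle\le\alpha\cdot\Lambda y+\lambda\rho(Ty)\quad\forall y\in X.$$

For $y=z_k'$ this reads $0\le\alpha\cdot\Lambda z_k'$. Using (3) again, we see that $\alpha\perp W$, so (12) applies to $\alpha$. Since $d_M\le\rho$ and $T$ is onto,

$$\langle v-u,u^*\rangle\le(c_\alpha+\lambda)\rho(v)\quad\forall v\in Y,$$

as required.

*Step 4: the estimate.* By Proposition 2.5, $\rho$ satisfies (MR) at $\hat u$. Proposition 2.4 then yields

$$d_D(y)\le\beta\,d_S(Ty)\le\beta\kappa'(1+\|Ty\|)\rho(Ty).$$

Insert this in the estimate of Proposition 2.3, where $C'=C$ by (11). Together with (9), this gives (2). □

**Corollary 3.2.** *Let $X$ be any Banach space, and assume that the $h_i$, $i\in I_0$, are Gâteaux differentiable at the points of $C$. Then (LM) holds if and only if, for some $\kappa>0$,*

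$$d_C(y)\le\kappa(1+\|y\|)h_+(y)\quad\forall y\in X.$$

*Proof.* Hypothesis (H) holds with $Y=\{0\}$. Then $D=X$, so the term $d_D$ disappears in Step 4. □

Thus, for differentiable systems, an estimate of the form that Robinson obtained from Slater's condition is necessary for (LM).

The theorem also applies to families of sets. A finite family has the *strong CHIP* if, at each point of its intersection, the normal cone to the intersection is the sum of the individual normal cones. It is *boundedly linearly regular* if the maximum of the distance functions satisfies (MRB). These two properties differ for a cone and a hyperplane in $\mathbb R^4$ [2].

**Corollary 3.3.** *Let $S_1,\dots,S_l\subset Y$ be closed, convex and decomposable, and let $P\subset Y$ be a finite intersection of closed half-spaces. Assume that these sets have a common point. Then $\{S_1,\dots,S_l,P\}$ has the strong CHIP if and only if it is boundedly linearly regular.*

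*Proof.* Take as constraints the solid functions $d_{S_j}$ and the affine functions defining $P$, with $T$ the identity. We have $N(S_j,x)=\mathbb R_+\partial d_{S_j}(x)$, and $N(P,x)$ is generated by the gradients of the active affine constraints. So the strong CHIP implies (BCQ), and Theorem 3.1 gives (MRB). Each affine constraint is bounded above by a multiple of $d_P$, whence bounded linear regularity. The converse holds for every finite family of closed convex sets [18, formula (13)]. □

### 3.2. Necessity of the hypotheses

We first show that the exponent in (2) cannot be lowered in Theorem 3.1.

**Example 3.4.** Let $X=Y=L^1([1,\infty);\mathbb R^3)$, with the sum norm on $\mathbb R^3$, and let $\Omega_n:=[n,n+1)$. For $u=(u_1,u_2,u_3)$ define $\sigma_u:=u_1+u_2/n$ on $\Omega_n$. Put

$$\begin{aligned}
h_1(u)&:=\int(u_1-1)_+\,d\mu,\\
h_2(u)&:=\sup\Big\{\int_B(\sigma_u-2)_+\,d\mu\ \Big|\ \mu(B\cap\Omega_n)\le1/n\ \ \forall n\Big\},\\
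h_3(u)&:=\sup_n\int_{\Omega_n}(u_3/n-\sigma_u)\,d\mu-1.
\end{aligned}$$

These functions are convex and Lipschitz. The first two are solid, $0\in C$ and $h_3(0)=-1$. Hence (H) holds with $T$ the identity.

Let $S:=[h_1+h_2\le0]$ and $\|u\|\le1$. The part of $\Omega_n$ where $u_2\ge n$ has measure at most $1/n$, and on the rest of $\Omega_n$ we have $\sigma_u-2\le u_1-1$. Lowering $u_1$ by $\max\{u_1-1,\sigma_u-2,0\}$ therefore shows that $d_S(u)\le h_1(u)+h_2(u)$. Proposition 2.4, followed by Proposition 2.3 with $D=S$, $\Lambda=0$ and $\psi=h_3$, gives (2), and hence (LM).

Now take $y_n:=\chi_{\Omega_n}\cdot(1,2n,4n)$. Then $\|y_n\|=6n+1$, $h_1(y_n)=h_3(y_n)=0$ and $h_2(y_n)=1/n$. Every $u\in C$ satisfies $\int_{\Omega_n}u_3\,d\mu\le3n$. So

$$d_C(y_n)\ge n=n^2h_+(y_n).$$

Neither the atomlessness of $\mu$ nor the condition on the range of $T$ can be omitted. We use a planar instance of the phenomenon found in [2].

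**Example 3.5.** Fix a unit vector $e$ of the Euclidean plane. Put $w(e):=1$, and $w(a):=|a-e|/2$ for the other unit vectors $a$. The function

$$h_0(y):=\sup_{|a|=1}w(a)\,(\langle y,a\rangle-1)_+$$

is convex and Lipschitz, and $C=[h_0\le0]$ is the unit disc. Since $w(a)a\in\partial h_0(a)$, (BCQ) holds on $C$.

Let $a\ne e$ be a unit vector and $y:=(1+t)a$. For small $t>0$, only vectors within $|a-e|/2$ of $a$ give positive terms in the supremum. Hence $h_0(y)\le|a-e|\,d_C(y)$, and (MR) fails at $e$.

On the other hand, $h_0$ is additive on $L^p(\Omega;\mathbb R^2)$ when $\Omega$ is a single atom. Also $h_0=\varphi\circ T$, where $T$ embeds $\mathbb R^2$ into $L^1([0,1];\mathbb R^2)$ as the constants and $\varphi(u):=\int_0^1h_0(u(t))\,dt$.

Completeness is needed even for a single differentiable constraint. The reason is that incomplete spaces may contain convex sets without support points (see [3]).

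**Example 3.6.** Let $X$ be the space of polynomials with the norm of $L^2[0,1]$, and let

$$h(x):=\int_0^1\big((-x(t)-e^t)_+\big)^2\,dt.$$

This function is convex and Fréchet differentiable. By the Weierstrass theorem, $C$ is dense in $\widetilde C:=\{v\in L^2\mid v\ge-e^t\}$. Hence $h=d_C^2$, and (MRB) fails because $C\ne X$.

Let $x\in C$, and let $w\in L^2$ represent an element of $N(C,x)$. Testing with $x+(x+e^t)\operatorname{sign}w\in\widetilde C$ gives $\int_0^1|w|(x+e^t)\,dt\le0$. The nonnegative analytic function $x+e^t$ has finitely many zeros in $[0,1]$, so $w=0$. Thus (BCQ) holds on $C$.

Finally we answer the question in [18, Remark 3.3]. Without some assumption such as (H) or the decomposability of $C$, Proposition 3.2 of [18] extends to no infinite dimensional Banach space.

**Proposition 3.7.** *On every infinite dimensional Banach space there is a Lipschitz convex function $h$ that satisfies (MR) at every point of $C=[h\le0]\neq\emptyset$, but does not satisfy (MRB).*

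*Proof.* By the Josefson–Nissenzweig theorem [6, Ch. XII], there is a weak* null sequence $(x_n^*)$ of unit vectors in $X^*$. Put

$$k(y):=\sup_n\langle y,x_n^*\rangle-1,\qquad h(y):=\sup_n\tfrac1n(\langle y,x_n^*\rangle-1)_+.$$

Both functions are convex and Lipschitz, and they define the same set $C$. Since $k(0)<0$, the function $k$ satisfies (MRB) by (1). Given $x\in C$, choose $N\ge1$ with $\langle x,x_n^*\rangle\le\frac12$ for $n>N$. Then $h\ge k_+/N$ on $x+\frac12U_X$, so $h$ satisfies (MR) at $x$.

Fix $j$ and let $F:=\operatorname{span}\{x_1^*,\dots,x_j^*\}$. We claim that $d_F(x_n^*)>\frac13$ for some $n$. Otherwise choose $w_n^*\in F$ with $\|x_n^*-w_n^*\|\le\frac13$ for all $n$. A subsequence of $(w_n^*)$ converges in norm to some $w^*$ with $\|w^*\|\ge\frac23$. But weak* lower semicontinuity of the norm gives $\|w^*\|\le\frac13$, a contradiction.

The number $d_F(x_n^*)$ is the norm of $x_n^*$ on $\bigcap_{i\le j}\ker x_i^*$. So this subspace contains a point $y_j$ with $\|y_j\|\le6$ and $\langle y_j,x_n^*\rangle=2$. Then $d_C(y_j)\ge1$, while $h(y_j)\le5/(j+1)$. Since $j$ is arbitrary, (MRB) fails. □

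The facts of convex analysis used above without reference, including Ekeland's principle, can be found in [7].
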